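\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eins}{\mathbf{1}}
\newcommand{\fD}{f_{\mathrm{D},\mathrm{E}}}
\newcommand{\fP}{f_{\mathrm{P},\mathrm{E}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PH}{\mathrm{P}_H}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{The Optimal Size of Histogram Transform Ensembles\\ for Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many histograms an ensemble must contain in order to estimate a density in $C^{k,\alpha}([0,1]^d)$ at the minimax rate $(\log n/n)^{\beta/(2\beta+d)}$ in the supremum norm, where $\beta=k+\alpha>1$. For $k=1$, Hang (2019) obtained this rate by averaging $n^{2\alpha/(2\beta+d)}$ random histograms. We allow real weights and arbitrary data-independent affine transforms, and we treat every $\beta>1$. First, for $\beta<d$ the smallest possible size has exact order $\log\log n$. Secondly, for $\beta=d$ it lies between $\log n$ and $(\log n)^{2d-2}$, up to constants. Thirdly, for $\beta>d$ it has order $(n/\log n)^{(\beta-d)/(6\beta+3d)}$, up to a factor $(\log n)^{2d-2}$. In dimension one we obtain the whole trade-off: the best risk achievable with $T$ histograms has exact order $(\log n/n)^{\beta/(2\beta+1)}+(\log n/n)^{1/3}/T$. The upper bounds use explicit deterministic ensembles. All lower bounds follow from one inequality for the jumps of an ensemble across its cell boundaries. They place no restriction on the weights, the rotations, or the number of cells.
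\end{abstract}

\section{Introduction}

The histogram is the cheapest nonparametric density estimator. It is built in one pass through the data and evaluated by one table lookup. Its weakness is that it is constant on cells, so a regular histogram cannot exploit more than one derivative of the density. A long-standing remedy is to combine several histograms, as in the averaged shifted histogram of \citet{Scott85} and the histogram transform of \citet{LR14}. A combination of $T$ histograms costs $T$ lookups per observation and per query, so one wants $T$ to be as small as accuracy permits.

Formally, we observe an i.i.d.\ sample $D=(X_1,\dots,X_n)$ from a density $f$ on $[0,1]^d$ with H\"older smoothness $\beta=k+\alpha$. The benchmark in the supremum norm is the minimax rate $(\log n/n)^{\beta/(2\beta+d)}$. \citet{Hang19} studied histogram transform ensembles (HTE), which average histograms on independently rotated, stretched and translated grids. The main theorem of that paper (its Section 3.4.1) states that for $f\in C^{1,\alpha}$ an ensemble of size
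\begin{equation}\label{eq:hang}
T_n=n^{\frac{2\alpha}{2(1+\alpha)+d}}
\end{equation}
attains this rate away from the boundary, in mean square over the transforms. A companion result shows that one member of the ensemble does not. The size \eqref{eq:hang} comes from the Monte Carlo error $T^{-1/2}$. Polynomial sizes of the same origin appear for purely random forests \citep{AG14}, Mondrian forests \citep{MGS20} and boosted histogram transforms \citep{CHWL21}. In regression, \citet{CKU25} reach the pointwise minimax rate for every $\beta$ by combining Mondrian forests with signed weights, again with polynomially many trees. These are sufficient sizes for particular ways of drawing partitions. They leave open how many partitions are really needed.

This paper answers the question for weighted HTE. Its contributions are as follows.
\emph{(i)} For every $\beta>1$ we construct a deterministic ensemble that attains the minimax rate with no additional logarithm. Its size is $O(\log\log n)$ if $\beta<d$, and $O((n/\log n)^{(\beta-d)/(6\beta+3d)}(\log n)^{2d-2})$ if $\beta\ge d$.
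\emph{(ii)} We prove lower bounds for all weighted ensembles with data-independent design. They match the upper bounds up to a constant if $\beta<d$ or $d=1$, and up to a power of $\log n$ otherwise.
In the space $C^{1,\alpha}$ the size \eqref{eq:hang} is therefore replaced by the following orders.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & necessary & sufficient\\
\midrule
$d=1$ & $(n/\log n)^{\alpha/(6\alpha+9)}$ & $(n/\log n)^{\alpha/(6\alpha+9)}$\\
$d=2$ and $\alpha=1$ & $\log n$ & $(\log n)^2$\\
all other $(d,\alpha)$ & $\log\log n$ & $\log\log n$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:method} defines weighted ensembles and describes the two constructions. Section~\ref{sec:results} states the main results and relates them to earlier work. Section~\ref{sec:error} contains the error analysis, including the inequality behind the lower bounds. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

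\section{Methodology}\label{sec:method}

\subsection{Notations}

Fix integers $d,k\ge1$ and numbers $\alpha\in(0,1]$, $c_L>0$, and put $\beta:=k+\alpha$. Let $\mu$ be the Lebesgue measure on $\Omega:=[0,1]^d$, and set
\[
h_n:=(\log n/n)^{\frac1{2\beta+d}},\qquad \varepsilon_n:=h_n^\beta,\qquad
\Omega_n:=[h_n,1-h_n]^d,\qquad \Omega_*:=[\tfrac14,\tfrac34]^d .
\]
Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d,k,\alpha,c_L$. We assume throughout that $n$ exceeds such a constant; in particular $\Omega_*\subset\Omega_n$. The Euclidean norm is $\|\cdot\|$. For $j\in\mathbb N_0^d$ we write $|j|:=\sum_ij_i$, and for $z\in\mathbb Z^d$ we write $\sigma(z):=\sum_iz_i$. Finally, $u_+:=\max\{u,0\}$.

\subsection{Histogram Transforms}

A \emph{histogram transform} is a map $H(x)=Mx+b$ with $M$ invertible. This includes the transforms of \citet{Hang19}, where $M=RS$ is a rotation matrix times a diagonal stretching matrix. The cell of $x\in\Omega$ and the histogram estimator are
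\[
A_H(x):=\{x'\in\Omega:\lfloor H(x')\rfloor=\lfloor H(x)\rfloor\},\qquad
f_{\mathrm D,H}(x):=\frac{1}{n\,\mu(A_H(x))}\sum_{i=1}^n\eins_{A_H(x)}(X_i).
\]
Cells of measure zero are ignored. Each row $M_i$ of $M$ determines a \emph{family} of parallel hyperplanes $\{x:M_ix+b_i\in\mathbb Z\}$ with spacing $1/\|M_i\|$. We call these hyperplanes \emph{walls}.

\subsection{Weighted Histogram Transform Ensembles}

\begin{definition}
An \emph{ensemble of size $T$} is an estimator
\[
\fD:=\sum_{t=1}^Tw_tf_{\mathrm D,H_t},\qquad w_1,\dots,w_T\in\mathbb R.
\]
Its \emph{design} $(w_t,H_t)_{t\le T}$ is deterministic, or random with an arbitrary joint law $\PH$ and independent of the sample.
\end{definition}

The estimator of \citet{Hang19} is the case of i.i.d.\ transforms and $w_t=1/T$. Given the design, we have $\fD(x)=n^{-1}\sum_iK(x,X_i)$ with
\[
K(x,y):=\sum_{t=1}^Tw_t\frac{\eins_{A_{H_t}(x)}(y)}{\mu(A_{H_t}(x))}.
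\]
We use the same symbol for a kernel and its integral operator. Thus the population version of the ensemble is $\fP:=Kf$.

\subsection{Main Constructions}

A univariate histogram operator with width $v$ and origin $u$ replaces a function on $[0,1]$ by its means over the intervals $[u+iv,u+(i+1)v)\cap[0,1]$, $i\in\mathbb Z$. A tensor product of $d$ such operators belongs to a transform $H(x)=Sx+b$ with $S$ diagonal. A linear combination of $T$ tensor products is therefore the operator $K$ of an ensemble of size $T$. We specify our ensembles in this way.

For $j\in\mathbb N_0$ let $\Pi_j$ be the univariate operator with width $2^{-j}$ and origin $0$. Put $\Pi_{-1}:=0$ and $\Delta_j:=\Pi_j-\Pi_{j-1}$. For $j\in\mathbb N_0^d$ let $\Delta_j:=\bigotimes_i\Delta_{j_i}$ be the tensor Haar detail. Both constructions depend on an integer $L\ge1$, and we write
\[
z(j):=(j_1-L,\dots,j_d-L).
\]

\subsubsection{Construction I: the Case $\beta<d$}

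Here we keep the details whose indices lie roughly in a cone with apex $(L,\dots,L)$. We group the indices into large blocks, on which the details telescope.

Put $\gamma:=\frac14\min\{\beta/d,1-\beta/d\}$. A \emph{block of order} $m\ge0$ is a set $Q=2^mu+\{0,\dots,2^m-1\}^d$ with $u\in\mathbb Z^d$. Call it \emph{admissible} if
\begin{equation}\label{eq:adm}
2^m-1\le\frac{\gamma}{d+1}\min_{z\in Q}\|z\|_\infty .
\end{equation}
Singletons are admissible, each point lies in finitely many admissible blocks, and two blocks are either nested or disjoint. Hence the maximal admissible blocks partition $\mathbb Z^d$. Let
\[
G_0:=\{j\in\mathbb N_0^d:\sigma(z(j))\le-2\gamma\|z(j)\|_\infty\},
\]
and let $\mathcal Q$ consist of the maximal admissible blocks that meet $z(G_0)$. For $Q\in\mathcal Q$ the set $\{j\in\mathbb N_0^d:z(j)\in Q\}$ is a discrete box. Denote its lowest and highest corners by $a^Q$ and $b^Q$, and let $G\supset G_0$ be the union of these boxes. We define
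\begin{equation}\label{eq:KI}
K^{\rm I}:=\sum_{j\in G}\Delta_j=\sum_{Q\in\mathcal Q}\ \bigotimes_{i=1}^d\bigl(\Pi_{b_i^Q}-\Pi_{a_i^Q-1}\bigr).
\end{equation}
This is an ensemble of size at most $2^d\,\#\mathcal Q$ with weights $\pm1$.

\subsubsection{Construction II: the Case $\beta\ge d$}

Now a small bias requires details whose cells contain too few observations. We imitate each such detail by a difference of averaged shifted histograms with wider cells, in which most of the noise cancels.

For $\delta>0$ and $m\in\mathbb N$ let $V_{\delta,m}$ be the average of the $m$ univariate histogram operators with width $m\delta$ and origins $0,\delta,\dots,(m-1)\delta$. Let $\lambda_1,\dots,\lambda_{k+1}$ be the Lagrange basis polynomials for the nodes $1,\dots,k+1$. Define
\[
W_{\delta,m}:=\sum_{l=1}^{k+1}\lambda_l(1/m)\,V_{\delta,lm},\qquad
\Delta_{j,s}:=\begin{cases}\Delta_j,&s=0,\\ W_{2^{-j},\,2^s}-W_{2^{1-j},\,2^{s-1}},&1\le s\le j.\end{cases}
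\]
For multi-indices put $\Delta_{j,s}:=\bigotimes_i\Delta_{j_i,s_i}$. This is a combination of $O(2^{|s|})$ histograms.

Let $J\ge dL$ be a second integer parameter. For $|j|\le J$ and $z=z(j)$ set
\begin{equation}\label{eq:caps}
\bar s_i:=\Bigl(z_i-\Bigl\lceil\frac{\|z\|_1}{4d}\Bigr\rceil\Bigr)_+,\qquad
q_j:=\Bigl\lceil\frac{J-dL}{3}+\frac{2(d-1)}3\log_2J-\frac{J-|j|}{4}\Bigr\rceil_+ .
\end{equation}
Choose any $s(j)\in\mathbb N_0^d$ with $s_i(j)\le\bar s_i$ for all $i$ and $|s(j)|=\min\{|\bar s|,q_j\}$. We define
\begin{equation}\label{eq:KII}
K^{\rm II}:=\sum_{|j|\le J}\Delta_{j,s(j)} .
\end{equation}
For later use, note that
\begin{equation}\label{eq:width}
s_i(j)\ge1\quad\Longrightarrow\quad 2^{s_i(j)-j_i}\le2^{-L-\|z(j)\|_1/(4d)} .
\end{equation}

\section{Theoretical Results}\label{sec:results}

\subsection{Fundamental Assumptions}

\begin{definition}
The class $\cF\subset C^{k,\alpha}(\Omega)$ consists of the probability densities on $\Omega$ with the following two properties. All partial derivatives of orders $1,\dots,k$ are bounded by $c_L$. Every partial derivative $g$ of order $k$ satisfies $|g(x)-g(x')|\le c_L\|x-x'\|^\alpha$.
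\end{definition}

The members of $\cF$ are bounded by $1+dc_L$. They need not be bounded away from zero. As in \citet{Hang19}, the loss excludes a boundary layer whose width has order $h_n$. The \emph{risk} of an ensemble is
\[
\cR(\fD):=\sup_{f\in\cF}\Bigl(\E\,\|\fD-f\|_{L_\infty(\Omega_n)}^2\Bigr)^{1/2},
\]
where the expectation is over the sample and the design. We recall the classical minimax lower bound \citep{Kh78,Stone83}: every estimator $\widehat f$ satisfies
\begin{equation}\label{eq:minimax}
\sup_{f\in\cF}\E\,\|\widehat f-f\|_{L_\infty(\Omega_*)}\gtrsim\varepsilon_n .
\end{equation}

\subsection{Convergence Rates for Ensemble Estimators under the $L_\infty$-Norm}

Let $L_n$ be the smallest integer with $(k+1)2^{-L_n}\le h_n$.

\begin{theorem}\label{thm:I}
Let $1<\beta<d$. Construction I with $L=L_n$ has size
\[
T\lesssim\log\log n ,
\]
and its histograms have $O(h_n^{-d})$ cells altogether. It satisfies $\cR(\fD)\lesssim\varepsilon_n$. Moreover, for every $f\in\cF$, with probability at least $1-1/n$ we have $\|\fD-f\|_{L_\infty(\Omega)}\lesssim\varepsilon_n$ on the whole cube.
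\end{theorem}

\begin{theorem}\label{thm:II}
Let $\beta\ge d$. Construction II with $L=L_n$ and $J=\lceil\beta L+(d-1)\log_2L\rceil$ has size
\[
T\lesssim(n/\log n)^{\frac{\beta-d}{3(2\beta+d)}}(\log n)^{2d-2}.
\]
It satisfies $\cR(\fD)\lesssim\varepsilon_n$. Moreover, for every $f\in\cF$, with probability at least $1-1/n$ we have $\|\fD-f\|_{L_\infty(\Omega_n)}\lesssim\varepsilon_n$.
\end{theorem}

\subsection{Lower Bounds for Ensemble Estimators under the $L_\infty$-Norm}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that every ensemble of size $T$ has the following properties.
\begin{itemize}
\item[(i)] For all $\beta>1$ and $d\ge1$, we have $\cR(\fD)\ge c\,(\log n/n)^{1/3}/T$.
\item[(ii)] If $\beta=d\ge2$, then $\cR(\fD)\ge c\,\varepsilon_n(\log n)/T$.
\item[(iii)] If $1<\beta<d$ and $T\le c\log\log n$, then $\cR(\fD)\ge\varepsilon_n\exp\bigl((\log n)^{1/3}\bigr)$.
\end{itemize}
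\end{theorem}

\subsection{The Optimal Ensemble Size}

Let $T_n^*(\Lambda)$ be the smallest size of an ensemble with $\cR(\fD)\le\Lambda\varepsilon_n$. The three theorems combine into our main conclusion.

\begin{corollary}\label{cor:main}
There is a constant $\Lambda_0$ such that for every fixed $\Lambda\ge\Lambda_0$, with constants that may also depend on $\Lambda$,
\begin{align*}
T_n^*(\Lambda)&\asymp\log\log n&&\text{if }1<\beta<d,\\
\log n\lesssim T_n^*(\Lambda)&\lesssim(\log n)^{2d-2}&&\text{if }\beta=d\ge2,\\
(n/\log n)^{\frac{\beta-d}{3(2\beta+d)}}\lesssim T_n^*(\Lambda)&\lesssim(n/\log n)^{\frac{\beta-d}{3(2\beta+d)}}(\log n)^{2d-2}&&\text{if }\beta>d.
\end{align*}
\end{corollary}

In dimension one we can identify the best risk for every size.

\begin{theorem}\label{thm:one}
Let $d=1$ and $\beta>1$. Uniformly in $T\ge1$, the infimum of $\cR(\fD)$ over all ensembles of size $T$ has order
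\[
\Bigl(\frac{\log n}{n}\Bigr)^{\frac{\beta}{2\beta+1}}+\frac1T\Bigl(\frac{\log n}{n}\Bigr)^{\frac13}.
\]
\end{theorem}

\subsection{Comments and Discussions}

Compared with the main theorem of \citet{Hang19}, Theorems~\ref{thm:I} and~\ref{thm:II} cover every smoothness, involve no averaging over transforms, and use far fewer histograms. For example, on $C^{1,1}([0,1])$ the size \eqref{eq:hang} is $n^{2/5}$. The equally spaced shifts of \citet{Scott85} leave a bias of order $h_n/T$ and so require $T\asymp(n/\log n)^{1/5}$. The optimal size is $(n/\log n)^{1/15}$. The lower bound of \citet{Hang19} concerns a single histogram, whereas Theorem~\ref{thm:lower} applies to ensembles of any size.

Our constructions differ from the original HTE in two respects. First, the weights are signed, as in \citet{CKU25}. The estimate can be negative, but taking its positive part does not increase the error. Secondly, we drop the assumption of \citet{Hang19} that all bin widths have a common order. This cannot be avoided. Suppose that all wall spacings have order $\omega\le1$ and that the risk is $O(\varepsilon_n)$. Proposition~\ref{prop:scale} below, with $r=1$ and with $r=Ch_n$, gives $T\gtrsim\omega/\varepsilon_n$ and $T\gtrsim(h_n/\omega)^{1/2}$, unless already $T\gtrsim1/\varepsilon_n$. In either case $T\gtrsim h_n^{-(\beta-1)/3}$, which is polynomial in $n$ in every dimension.

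Several ingredients of the upper bounds are known. Writing a sum of tensor details as a signed combination of anisotropic grids is the combination technique of \citet{GSZ92}; see \citet{BG04} for a survey. In its standard form it uses about $L^{d-1}$ grids. The idea of tilting the index set to remove logarithmic factors appears in \citet{GK00}. Sparse grids have been used for density estimation by \citet{PPB14} and for reducing particle noise by \citet{RC18}. Tensor Haar expansions of densities with mixed smoothness appear in \citet{LW14}, and \citet{Mahler26} obtains the rate $n^{-1/3}$, up to logarithms, for a joint refit of about $n^{2/3}$ random regression trees under mixed smoothness. Anisotropic cells adapted to the target also improve approximation on a single partition \citep{DKS19}. The blocks in Construction I form a Whitney decomposition of the index lattice. The operators $W_{\delta,m}$ are generalized jackknife combinations \citep{SS77} of averaged shifted histograms, and the use of cheaper differences on finer levels resembles multilevel Monte Carlo \citep{Giles08}. What we add is the grouping that gives the size $\log\log n$, the smoothed details $\Delta_{j,s}$ that give the cube root for $\beta>d$, and the lower bounds.

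The results have limits. For $\beta\ge d\ge2$ we do not determine the power of the logarithm in $T_n^*$. The constructions use the value of $\beta$, and the lower bounds do not cover designs chosen from the data. The constants grow with $d$ and have not been optimized, so we make no claim about moderate sample sizes.

\section{Error Analysis}\label{sec:error}

For the upper bounds we split $\fD-f$ into the approximation error $\fP-f$ and the estimation error $\fD-\fP$. Throughout this section $f\in\cF$, and for Construction II we assume
\begin{equation}\label{eq:margin}
(k+1)2^{-L}\le h_n .
\end{equation}

\subsection{Bounding the Approximation Error}\label{sec:approx}

The first lemma is the standard decay estimate for tensor Haar details.

\begin{lemma}\label{lem:haar}
If $a\in[0,1]^d$ and $\sum_ia_i\le\beta$, then $\|\Delta_jf\|_{L_\infty(\Omega)}\lesssim2^{-a\cdot j}$ for all $j\in\mathbb N_0^d$.
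\end{lemma}

The second says that $\Delta_{j,s}$ acts on polynomials like $\Delta_j$ but has a much smaller kernel.

\begin{lemma}\label{lem:smooth}
Let $0\le s\le j$ be integers, $v:=2^{s-j}$ and $x\in[0,1)$. If $s\ge1$, assume that $x$ has distance at least $(k+1)v$ from $0$ and $1$. Then
\begin{itemize}
\item[(i)] $|\Delta_{j,s}(x,y)|\lesssim2^{j-2s}\,\eins\{|x-y|\le(k+1)v\}$;
\item[(ii)] $\Delta_{j,s}p(x)=\Delta_jp(x)$ for every polynomial $p$ of degree at most $k$.
\end{itemize}
\end{lemma}

By \eqref{eq:width} and \eqref{eq:margin}, the lemma applies to every factor of every term of \eqref{eq:KII} when $x\in\Omega_n$.

\begin{proposition}\label{prop:bias}
Construction I satisfies $\|\fP-f\|_{L_\infty(\Omega)}\lesssim2^{-\beta L}$. Construction II satisfies $\|\fP-f\|_{L_\infty(\Omega_n)}\lesssim2^{-\beta L}+J^{d-1}2^{-J}$.
\end{proposition}

\subsection{Bounding the Estimation Error and the Size}\label{sec:estim}

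Both ensembles obey the same variance bound as one histogram with bin width $2^{-L}$.

\begin{proposition}\label{prop:var}
For Construction II and every $\tau>0$, with probability at least $1-e^{-\tau}$,
\[
\|\fD-\fP\|_{L_\infty(\Omega_n)}\lesssim\sqrt{\frac{2^{dL}(J+\tau)}{n}}+\frac{2^{(J+2dL)/3}(J+\tau)}{n}.
\]
The same holds for Construction I, with $J:=dL$ and with $\Omega$ in place of $\Omega_n$.
\end{proposition}

\begin{proposition}\label{prop:size}
Construction I has size $O(\log(1+L))$ and $O(2^{dL})$ cells altogether. Construction II has size $O(J^d+J^{5(d-1)/3}2^{(J-dL)/3})$. If $d=1$, it has size $O(2^{(J-L)/3})$, and size one when $J=L$.
\end{proposition}

\subsection{A Necessary Condition at Every Scale}\label{sec:necessary}

An ensemble is piecewise constant, so it can follow a slope only by jumping across walls. Each jump is limited in two ways: it must be small because the bias is small, and it can be no larger than the data near the wall allow. We work with the total jump of the ensemble, so cancellation between its members causes no difficulty.

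The next lemma quantifies the second limitation. Its proof is the usual $\chi^2$ argument for a mixture of alternatives; see \citet[Chapter 2]{Tsybakov09} for the method.

\begin{lemma}\label{lem:test}
Let $X_1,\dots,X_n$ be i.i.d.\ uniform on $\Omega$, and let $\delta,v>0$. Let $g_1,\dots,g_m\in L_2(\mu)$ have integral zero, put $Z_l:=n^{-1}\sum_ig_l(X_i)$, and assume $\E\max_lZ_l^2\le\delta^2$. Let $\phi_1,\dots,\phi_m$ satisfy $|\phi_l|\le1$, $\int\phi_l^2\,d\mu\le v$, and $\phi_l\phi_{l'}=0$ for $l\ne l'$. Then
\[
\min_{l\le m}\Bigl|\int g_l\phi_l\,d\mu\Bigr|\le12\,\delta\max\Bigl\{1,\sqrt{\frac{nv}{\log(em)}}\Bigr\}.
\]
\end{lemma}

An ensemble of size $T$ has $dT$ families of walls. Let $\omega_\nu$ be the minimum of $1$ and the spacing of the $\nu$-th family.

\begin{proposition}\label{prop:scale}
There is $c_0>0$ with the following property. Let an ensemble of size $T$ satisfy $\cR(\fD)\le\varepsilon$, and let $r\in[h_n,1]$. If $\varepsilon\le c_0r^\beta$ and $\varepsilon T\le c_0$, then with $\PH$-probability at least $1/2$,
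\begin{equation}\label{eq:scale}
\varepsilon\sum_{\nu=1}^{dT}\min\biggl\{\frac{r^{1-\beta}}{\omega_\nu},\ \sqrt{\frac{n\,\omega_\nu\,r^{d-1}}{\log n}}\biggr\}\ge c_0 .
\end{equation}
\end{proposition}

The three regimes can be read off from \eqref{eq:scale}. For $\beta>d$ the scale $r=1$ alone forces a polynomial size. For $\beta=d$ one family can serve only a bounded range of values of $\log(r/h_n)$. For $\beta<d$ it can serve only a range whose endpoints have bounded ratio.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section~\ref{sec:approx}}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
In one variable, let $j\ge1$ and $\delta=2^{-j}$. Then $\Delta_jg(x)$ is $\pm\frac12$ times the mean of $g(y+\delta)-g(y)$ over the left half of the dyadic interval of length $2\delta$ containing $x$. In particular every univariate $\Delta_j$, including $\Delta_0=\Pi_0$, is a contraction on $L_\infty$. Hence, in $d$ variables and for any $I\subset\{i:j_i\ge1\}$, the norm $\|\Delta_jf\|_{L_\infty}$ is at most the supremum norm of the mixed difference of $f$ with steps $2^{-j_i}$ in the coordinates $i\in I$.

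Relabel so that $j_1\ge\dots\ge j_d$, put $j_i:=0$ for $i>d$, and take $I=\{i\le k+1:j_i\ge1\}$. If $\#I\le k$, the mixed difference is the integral of a bounded derivative of order $\#I$ over a box with sides $2^{-j_i}$, $i\in I$. If $\#I=k+1$, it is the integral over a box with sides $2^{-j_1},\dots,2^{-j_k}$ of an increment of $\partial_1\cdots\partial_kf$ with step $2^{-j_{k+1}}$. In both cases it is $O(2^{-(j_1+\dots+j_k+\alpha j_{k+1})})$. Since the $j_i$ decrease, $a\cdot j\le j_1+\dots+j_k+\alpha j_{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The case $s=0$ is immediate, since $k+1\ge2$. Let $s\ge1$. All histograms in $\Delta_{j,s}$ have width $lv$ with $l\le k+1$. Their cells containing $x$ are therefore not truncated, and they lie within distance $(k+1)v$ of $x$.

Write $[x]_\delta:=\delta\lfloor x/\delta\rfloor$ and $\kappa_u(t):=u^{-1}(1-|t|/u)_+$. Counting the origins for which $x$ and $y$ share a cell gives, in the absence of truncation,
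\begin{equation}\label{eq:ash}
V_{\delta,m}(x,y)=\kappa_{m\delta}([x]_\delta-[y]_\delta).
\end{equation}

\emph{(i)} With $\delta=2^{-j}$ we obtain
\[
\Delta_{j,s}(x,y)=\sum_{l=1}^{k+1}\Bigl(\lambda_l(2^{-s})\,\kappa_{lv}([x]_\delta-[y]_\delta)-\lambda_l(2^{1-s})\,\kappa_{lv}([x]_{2\delta}-[y]_{2\delta})\Bigr).
\]
The two arguments of $\kappa_{lv}$ differ by at most $\delta$. The function $\kappa_{lv}$ is bounded by $v^{-1}$ and is $v^{-2}$-Lipschitz, and $\lambda_l$ is bounded and Lipschitz on $[0,1]$. So the sum is $O(\delta v^{-2}+2^{-s}v^{-1})=O(2^{j-2s})$.

\emph{(ii)} For any $\delta>0$ put $\bar p(t):=\delta^{-1}\int_t^{t+\delta}p$, a polynomial of degree at most $k$. Let $U,U'$ be independent and uniform on $\{0,\dots,m-1\}$. The integral of $p$ over $\mathbb R$ against the right side of \eqref{eq:ash} equals
\[
\pi(m):=\E\,\bar p\bigl([x]_\delta+\delta(U-U')\bigr).
\]
By the formula for sums of powers, $\E U^i$ is a polynomial of degree $i$ in $m$. Hence $\pi$ is a polynomial of degree at most $k$. Lagrange interpolation of $u\mapsto\pi(um)$ at $u=1/m$ gives
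\[
W_{\delta,m}p(x)=\sum_l\lambda_l(1/m)\,\pi(lm)=\pi(1)=V_{\delta,1}p(x).
\]
Apply this to both terms of $\Delta_{j,s}$ and note that $V_{2^{-j},1}=\Pi_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By Lemma~\ref{lem:haar} the series $\sum_j\Delta_jf$ converges absolutely in $L_\infty(\Omega)$. Its partial sums over $\{0,\dots,m\}^d$ are the means of $f$ on dyadic cubes of side $2^{-m}$, so its sum is $f$.

\emph{Construction I.} Let $j\notin G$, $z=z(j)$ and $\sigma=\sigma(z)$. Then $j\notin G_0$, so $\sigma>-2\gamma\|z\|_\infty$. Start from the vector $(\beta/d,\dots,\beta/d)$, add $4\gamma$ in a coordinate where $z$ is largest, and subtract $4\gamma$ in a coordinate where $z$ is smallest. The resulting vector $a$ lies in $[0,1]^d$ and has sum $\beta$. Since $\max_iz_i-\min_iz_i\ge\|z\|_\infty-|\sigma|/d$,
\[
a\cdot j-\beta L\ge\frac{\beta\sigma-4\gamma|\sigma|}{d}+4\gamma\|z\|_\infty\ge2\gamma\|z\|_\infty .
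\]
The last step uses $4\gamma\le\beta$ if $\sigma\ge0$. If $\sigma<0$, it uses $\beta+4\gamma\le d$ and $|\sigma|<2\gamma\|z\|_\infty$. Lemma~\ref{lem:haar} now gives
\[
\|K^{\rm I}f-f\|_{L_\infty(\Omega)}\lesssim2^{-\beta L}\sum_{z\in\mathbb Z^d}2^{-2\gamma\|z\|_\infty}\lesssim2^{-\beta L}.
\]

\emph{Construction II.} Since $\beta\ge d$, we may take $a=(1,\dots,1)$ in Lemma~\ref{lem:haar}. This gives
\[
\sum_{|j|>J}\|\Delta_jf\|_{L_\infty(\Omega)}\lesssim\sum_{m>J}m^{d-1}2^{-m}\lesssim J^{d-1}2^{-J}.
\]
For $|j|\le J$ and $s=s(j)$, pass from $\Delta_{j,s}$ to $\Delta_j$ one factor at a time. This writes $\Delta_{j,s}-\Delta_j$ as a sum, over the $i$ with $s_i\ge1$, of tensor products whose $i$-th factor is $\Delta_{j_i,s_i}-\Delta_{j_i}$.

Fix $x\in\Omega_n$. By Lemma~\ref{lem:smooth}, the kernel of each factor has $L_1$-norm $O(1)$. The $i$-th factor annihilates polynomials of degree at most $k$ and is supported within distance $(k+1)2^{s_i-j_i}$ of $x_i$. Subtract from $f$ its Taylor polynomial in the $i$-th variable at $x_i$, with the other variables fixed. This shows that the term is $O(2^{\beta(s_i-j_i)})$. By \eqref{eq:width},
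\[
\sum_{|j|\le J}|\Delta_{j,s(j)}f(x)-\Delta_jf(x)|\lesssim2^{-\beta L}\sum_{z\in\mathbb Z^d}2^{-\beta\|z\|_1/(4d)}\lesssim2^{-\beta L}.\qedhere
\]
\end{proof}

\subsection{Proofs Related to Section~\ref{sec:estim}}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
For Construction I put $s(j):=0$. In both cases let $u_j:=2^{(|j|-3|s(j)|)/2}$. We first show that
\begin{equation}\label{eq:sumu}
\sum_ju_j\lesssim2^{dL/2},
\end{equation}
where $j$ runs over the indices in \eqref{eq:KI} or \eqref{eq:KII}, respectively.

\emph{Construction I.} Let $j\in G$ and $z=z(j)$. The block of $\mathcal Q$ containing $z$ also contains some $z'\in z(G_0)$. By \eqref{eq:adm}, $\|z-z'\|_\infty\le\gamma\|z\|_\infty/(d+1)$. Since $2\gamma\le1$,
\begin{equation}\label{eq:cone}
|j|-dL=\sigma(z)\le-2\gamma\|z\|_\infty+(d+2\gamma)\|z-z'\|_\infty\le-\gamma\|z\|_\infty .
\end{equation}
This proves \eqref{eq:sumu}. It also shows that $|j|\le dL=J$ on $G$.

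\emph{Construction II.} Let $z=z(j)$ and $\sigma=\sigma(z)$. Since $\sum_i(z_i)_+=(\|z\|_1+\sigma)/2$, definition \eqref{eq:caps} gives $|\bar s|\ge\|z\|_1/4+\sigma/2-d$. If $|s(j)|=|\bar s|$, then
\[
|j|-3|s(j)|\le dL-\tfrac12\sigma-\tfrac34\|z\|_1+3d\le dL-\tfrac14\|z\|_1+3d .
\]
These indices contribute $O(2^{dL/2})$. Otherwise $|s(j)|=q_j$, and \eqref{eq:caps} gives
\[
u_j\le2^{dL/2}J^{-(d-1)}2^{-(J-|j|)/8}.
\]
Each value of $|j|\le J$ is taken by at most $(J+1)^{d-1}$ indices, so these indices also contribute $O(2^{dL/2})$. This proves \eqref{eq:sumu}.

Now let $x\in[0,1)^d$ for Construction I and $x\in\Omega_n$ for Construction II. By Lemma~\ref{lem:smooth}(i), the function $\Delta_{j,s(j)}(x,\cdot)$ has $L_2$-norm $O(u_j)$. Its $L_\infty$-norm is $O(2^{|j|-2|s(j)|})=O(2^{|j|/3}u_j^{4/3})$. Since $\sum u_j^{4/3}\le(\sum u_j)^{4/3}$, we get
\[
\|K(x,\cdot)\|_{L_2}\lesssim2^{dL/2},\qquad\|K(x,\cdot)\|_{L_\infty}\lesssim2^{(J+2dL)/3}.
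\]
As $f$ is bounded, $K(x,X_1)$ has variance $O(2^{dL})$. All breakpoints of all the histograms are multiples of $2^{-J}$, so there are at most $2^{dJ}$ different functions $K(x,\cdot)$. Bernstein's inequality and a union bound over these functions finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
\emph{Construction I.} Let $Q$ be a maximal admissible block of order $m$. The block of order $m+1$ containing $Q$ violates \eqref{eq:adm}, so $\|z\|_\infty\le2^{m+1}(1+(d+1)/\gamma)$ on $Q$. Hence there are $O(1)$ maximal admissible blocks of each order.

If $z\in z(G_0)$, then $z_i\ge-L$ for all $i$ and $\sigma(z)\le0$, so $\|z\|_\infty\le dL$. By \eqref{eq:adm}, the order $m$ of a block in $\mathcal Q$ satisfies $2^m\le1+dL$. Thus $\#\mathcal Q\lesssim\log(1+L)$.

Each histogram belonging to $Q$ has at most $2^{|b^Q|}$ cells, and the $b^Q$ are distinct elements of $G$. By \eqref{eq:cone}, the total number of cells is at most $2^d\sum_{j\in G}2^{|j|}\lesssim2^{dL}$.

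\emph{Construction II.} The size is at most a constant times
\[
\sum_{|j|\le J}2^{q_j}\lesssim\sum_{|j|\le J}\Bigl(1+J^{2(d-1)/3}\,2^{(J-dL)/3}\,2^{-(J-|j|)/4}\Bigr)\lesssim J^d+J^{5(d-1)/3}2^{(J-dL)/3}.
\]
If $d=1$, the terms with $j\le L$ have $s(j)=0$ and add up to the single histogram $\Pi_L$. Then $J^d$ may be replaced by $1+J-L\lesssim2^{(J-L)/3}$.
\end{proof}

\subsection{Proofs Related to Section~\ref{sec:necessary}}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Changing signs if necessary, assume $\bar\phi_l:=\int\phi_l\,d\mu\ge0$ for all $l$. Put
\[
a:=\tfrac12\min\bigl\{1,\sqrt{\log(em)/(nv)}\bigr\},\qquad p_l:=1+a(\phi_l-\bar\phi_l).
\]
Each $p_l$ is a density with values in $[0,2]$. We have $\int p_l^2\,d\mu\le1+a^2v$, and for $l\ne l'$ we have $0\le\int p_lp_{l'}\,d\mu=1-a^2\bar\phi_l\bar\phi_{l'}\le1$.

Let $\mathrm Q_0$ and $\mathrm Q_l$ be the laws of the sample under the uniform density and under $p_l$, and let $\bar{\mathrm Q}:=m^{-1}\sum_{l=1}^m\mathrm Q_l$. Then
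\[
\E_{\mathrm Q_0}\Bigl(\frac{d\bar{\mathrm Q}}{d\mathrm Q_0}\Bigr)^2=\frac1{m^2}\sum_{l,l'}\Bigl(\int p_lp_{l'}\,d\mu\Bigr)^n\le1+\frac{(em)^{1/4}}{m}<3 .
\]
The event $\{\max_l|Z_l|>4\delta\}$ has $\mathrm Q_0$-probability at most $1/16$. By the Cauchy--Schwarz inequality, its $\bar{\mathrm Q}$-probability is at most $\sqrt3/4<1/2$. Hence $\mathrm Q_l(|Z_l|\le4\delta)>1/2$ for some $l\ge1$.

Under $\mathrm Q_l$ the variable $Z_l$ has mean $a\int g_l\phi_l\,d\mu$. Its variance is at most $2n^{-1}\int g_l^2\,d\mu=2\E_{\mathrm Q_0}Z_l^2\le2\delta^2$. By Chebyshev's inequality it lies within $2\delta$ of its mean with probability at least $1/2$. The two events intersect, so $a|\int g_l\phi_l\,d\mu|\le6\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
The walls of all the transforms cut the interior of $\Omega_*$ into finitely many open convex polytopes, which we call chambers. The function $K(x,\cdot)$ is the same for all $x$ in one chamber.

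Fix a smooth function $\eta:\mathbb R^d\to[0,1]$ with compact support in the open unit ball and $\eta(0)=1$. Put $\Phi(z):=z\,\eta(z)$ and $\Psi:=\operatorname{div}\Phi$, so that $\Phi(0)=0$ and $\Psi(0)=d$. Consider the vector field
\[
F(x):=r\int_\Omega K(x,y)\,\Phi\Bigl(\frac{y-x}{r}\Bigr)dy .
\]
On each chamber, $F$ is the restriction of a smooth field on $\mathbb R^d$, and
\begin{equation}\label{eq:div}
\operatorname{div}F(x)=-\int_\Omega K(x,y)\,\Psi\Bigl(\frac{y-x}{r}\Bigr)dy .
\end{equation}

\emph{Step 1: consequences of the risk bound.} By Jensen's inequality, $\E_{\PH}\|Kf-f\|_{L_\infty(\Omega_*)}\le\varepsilon$ for every $f\in\cF$. For $\zeta\in\mathbb R^d$ let $e_\zeta(y):=e^{\mathrm i\zeta\cdot y}$, and let $u$ be its real or imaginary part. For a small constant $c$, both $1$ and $1+c(1+\|\zeta\|)^{-\beta}(u-\int u\,d\mu)$ belong to $\cF$. By linearity of $K$,
\[
\E_{\PH}\|Ke_\zeta-e_\zeta\|_{L_\infty(\Omega_*)}\lesssim(1+\|\zeta\|)^\beta\varepsilon .
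\]
Let $\varphi$ be $\Psi$ or a component of $\Phi$. Write $\varphi(z)=\int\widehat\varphi(\zeta)e^{\mathrm i\zeta\cdot z}d\zeta$, where $\widehat\varphi$ decays faster than any power. For every $x$ in a chamber,
\[
\Bigl|\int_\Omega K(x,y)\,\varphi\Bigl(\frac{y-x}r\Bigr)dy-\varphi(0)\Bigr|\le\int|\widehat\varphi(\zeta)|\,\|Ke_{\zeta/r}-e_{\zeta/r}\|_{L_\infty(\Omega_*)}\,d\zeta .
\]
The right side does not depend on $x$, and its $\PH$-expectation is $O(\varepsilon r^{-\beta})$. By \eqref{eq:div} and Markov's inequality, with $\PH$-probability at least $3/4$ we have on all chambers
\begin{equation}\label{eq:event1}
\|F\|\le C\varepsilon r^{1-\beta},\qquad|\operatorname{div}F+d|\le C\varepsilon r^{-\beta}.
\end{equation}
Let $\E_0$ be the expectation over a uniform sample, with the design fixed. Again by Markov's inequality, with $\PH$-probability at least $3/4$,
\begin{equation}\label{eq:event2}
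\E_0\|\fD-1\|_{L_\infty(\Omega_*)}^2\le4\varepsilon^2 .
\end{equation}
We fix a design satisfying \eqref{eq:event1} and \eqref{eq:event2} and prove \eqref{eq:scale} for it.

\emph{Step 2: the jumps have a large sum.} Let $E$ run over the walls that meet the interior of $\Omega_*$. A hyperplane belonging to several families is counted once. Choose a unit normal $\theta_E$, and let $E^\circ$ be the set of points of $E$ that lie in the interior of $\Omega_*$ and on no other wall.

Each $x\in E^\circ$ borders two chambers. Pick $x^+$ in the chamber into which $\theta_E$ points and $x^-$ in the other one, and put $g_x:=K(x^+,\cdot)-K(x^-,\cdot)$. The jump of $\theta_E\cdot F$ at $x$ is
\begin{equation}\label{eq:jump}
[F](x)=\int_\Omega g_x(y)\;\theta_E\cdot(y-x)\;\eta\Bigl(\frac{y-x}r\Bigr)dy .
\end{equation}
Summing the divergence theorem over the chambers gives
\[
\sum_E\int_{E^\circ}[F]\,d\mathcal H^{d-1}=-\int_{\Omega_*}\operatorname{div}F\,d\mu+\int_{\partial\Omega_*}F\cdot\theta_{\rm out}\,d\mathcal H^{d-1}.
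\]
Here the divergence is taken inside the chambers, boundary values are taken from within $\Omega_*$, and $\mathcal H^{d-1}$ is surface measure (counting measure if $d=1$). By \eqref{eq:event1} and $\varepsilon\le c_0r^\beta$, the right side is at least $2^{-d}d-Cc_0$. This exceeds $2^{-d-1}$ if $c_0$ is small. Let $Y_E:=\sup_{E^\circ}|[F]|$. Since $\mathcal H^{d-1}(E^\circ)\lesssim1$, we obtain
\begin{equation}\label{eq:sumY}
\sum_EY_E\gtrsim1 .
\end{equation}

\emph{Step 3: the contribution of one family.} Assign each wall $E$ to one family that has the largest $\omega_\nu$ among the families containing $E$. Fix $\nu$, write $\omega=\omega_\nu$, and let $\mathcal E$ be the set of walls assigned to $\nu$. Then $\#\mathcal E\lesssim1/\omega$, so \eqref{eq:event1} gives
\begin{equation}\label{eq:first}
\sum_{E\in\mathcal E}Y_E\lesssim\varepsilon\,r^{1-\beta}/\omega .
\end{equation}

For a second bound, choose $x_E\in E^\circ$ with $|[F](x_E)|\ge Y_E/2$ for each $E\in\mathcal E$, and put $g_E:=g_{x_E}$. Since $\int K(x,y)\,dy=\sum_tw_t$ on every chamber, $g_E$ has integral zero. Moreover $n^{-1}\sum_ig_E(X_i)=\fD(x_E^+)-\fD(x_E^-)$. Hence \eqref{eq:event2} gives
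\[
\E_0\max_{E\in\mathcal E}\Bigl(\frac1n\sum_{i=1}^ng_E(X_i)\Bigr)^2\le16\varepsilon^2 .
\]
Define
\[
\phi_E(y):=\frac{\theta_E\cdot(y-x_E)}{\omega}\;\eta\Bigl(\frac{y-x_E}r\Bigr)\,\eins\{|\theta_E\cdot(y-x_E)|<\omega\}.
\]
Then $|\phi_E|\le1$ and $\int\phi_E^2\,d\mu\le2^d\omega r^{d-1}$. We claim that
\[
[F](x_E)=\omega\int g_E\phi_E\,d\mu .
\]
By \eqref{eq:jump}, it suffices to check that the indicator in $\phi_E$ does not change the integral. If $\omega=1$, this follows from the support of $\eta$ and $r\le1$. If $\omega<1$, every family containing $E$ has spacing at most $\omega$. A transform that does not have $E$ as a wall contributes nothing to $g_E$. For every other transform, both cells adjacent to $x_E$ lie within distance $\omega$ of $E$. So $g_E$ vanishes almost everywhere outside that slab, which proves the claim.

Number the walls of the family consecutively, and split $\mathcal E$ into two classes by parity. Walls in one class are at least $2\omega$ apart, so $\phi_E\phi_{E'}=0$ for distinct $E,E'$ in the class. Order the class by decreasing $Y_E$, and apply Lemma~\ref{lem:test} with $\delta=4\varepsilon$ to its first $m$ members. The $m$-th largest $Y_E$ is then at most
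\[
C\varepsilon\,\omega\Bigl(1+\sqrt{n\omega r^{d-1}/\log(em)}\Bigr).
\]
Summing over $m\le C/\omega$ and over both classes gives
\begin{equation}\label{eq:second}
\sum_{E\in\mathcal E}Y_E\lesssim\varepsilon\Bigl(1+\sqrt{n\omega r^{d-1}/\log(e/\omega)}\Bigr).
\end{equation}

\emph{Step 4: conclusion.} Let $m_\nu$ be the $\nu$-th minimum in \eqref{eq:scale}. If $\omega<h_n$, then $\log(e/\omega)\gtrsim\log n$, so \eqref{eq:first} and \eqref{eq:second} give $\sum_{\mathcal E}Y_E\lesssim\varepsilon(1+m_\nu)$. If $\omega\ge h_n$, then $r\ge h_n$ and $2\beta+d-3\ge0$ imply
\[
(n/\log n)\,\omega^3r^{2\beta+d-3}\ge1 .
\]
This means that $m_\nu=r^{1-\beta}/\omega$, so \eqref{eq:first} gives the same bound. Summing over $\nu$ and using \eqref{eq:sumY}, we get $1\lesssim\varepsilon dT+\varepsilon\sum_\nu m_\nu$. Since $\varepsilon T\le c_0$, this yields \eqref{eq:scale} when $c_0$ is small enough.
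\end{proof}

\subsection{Proofs Related to Section~\ref{sec:results}}

\begin{proof}[Proof of Theorems~\ref{thm:I} and~\ref{thm:II}]
For Construction I put $J:=dL$. In both cases $2^{-L}\asymp h_n$ and $J\asymp L\asymp\log n$. For Construction II we also have $2^J\asymp L^{d-1}2^{\beta L}$. By Proposition~\ref{prop:bias}, the approximation error is $O(\varepsilon_n)$.

Since $\log n/n=h_n^{2\beta+d}$, we have $(2^{dL}\log n/n)^{1/2}\asymp\varepsilon_n$. In both cases $2^{(J+2dL)/3}\lesssim h_n^{-\beta-d}$, so $2^{(J+2dL)/3}\log n/n\lesssim\varepsilon_n$. By Proposition~\ref{prop:var}, the total error is at most $C\varepsilon_n(1+\tau/\log n)$ with probability at least $1-e^{-\tau}$. Taking $\tau=\log n$ gives the high-probability bounds, and integrating the tail gives the risk bounds.

The size and the number of cells in Theorem~\ref{thm:I} come directly from Proposition~\ref{prop:size}. For Construction II, the same proposition bounds the size by a constant times $L^d+L^{2d-2}2^{(\beta-d)L/3}$. The term $L^d$ is absent if $d=1$, and it is at most $L^{2d-2}$ if $d\ge2$.
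\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the risk is finite. Write $N:=n/\log n$.

\emph{(i)} Let $\varepsilon=\cR(\fD)$. If $\varepsilon T>c_0$, there is nothing to prove. Otherwise Proposition~\ref{prop:scale} applies with $r=1$. Since $\min\{1/\omega,\sqrt{N\omega}\}\le N^{1/3}$ for all $\omega>0$, it gives $\varepsilon\,dT\,N^{1/3}\ge c_0$.

For the other two parts, write $\varepsilon=\Lambda\varepsilon_n$ and $\omega_\nu=h_ne^{-a_\nu}$. Write also $r=h_ne^u$, where $0\le u\le\bar u:=\log(1/h_n)$, and note that $\bar u\asymp\log n$. The condition $\varepsilon\le c_0r^\beta$ becomes $\Lambda\le c_0e^{\beta u}$. Since $Nh_n^{2\beta+d}=1$, inequality \eqref{eq:scale} becomes
\begin{equation}\label{eq:log}
\Lambda\sum_{\nu=1}^{dT}\min\bigl\{e^{a_\nu-(\beta-1)u},\ e^{((d-1)u-a_\nu)/2}\bigr\}\ge c_0 .
\end{equation}

\emph{(ii)} Let $\varepsilon=\cR(\fD)$. The claim is immediate if $\Lambda>\log n$ or $\varepsilon T>c_0$. Otherwise, for each integer $u\in[\bar u/2,\bar u]$, inequality \eqref{eq:log} holds with probability at least $1/2$. So its left side has expectation at least $c_0/2$. Since $\beta=d\ge2$, summing two geometric series gives
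\[
\sup_{a\in\mathbb R}\ \sum_{u\in\mathbb Z}\min\bigl\{e^{a-(d-1)u},\,e^{((d-1)u-a)/2}\bigr\}\le C .
\]
Summing the expectations over $u$ yields $\bar u\lesssim\Lambda T$, which is the claim.

\emph{(iii)} Let $\Lambda=\exp((\log n)^{1/3})$. Suppose that $\cR(\fD)\le\Lambda\varepsilon_n$ and $T\le\log n$. It suffices to show that $T\gtrsim\log\log n$.

Let $u\in[\sqrt{\bar u},\bar u]$. For large $n$ the conditions of Proposition~\ref{prop:scale} hold, so \eqref{eq:log} holds with probability at least $1/2$. Consider the open interval
\[
I_u:=\bigl((\beta-1)u/2,\ du\bigr).
\]
If $a_\nu\notin I_u$, the $\nu$-th minimum in \eqref{eq:log} is at most $e^{-c_1u}$, where $c_1:=\min\{\beta-1,1\}/2$. For large $n$ we have $\Lambda\,dT\,e^{-c_1\sqrt{\bar u}}<c_0$. Hence, with probability at least $1/2$, the interval $I_u$ contains one of $a_1,\dots,a_{dT}$.

Put $\rho:=2d/(\beta-1)>1$, and take $u=\rho^i\sqrt{\bar u}$ for the integers $0\le i\le\log\bar u/(2\log\rho)$. The corresponding intervals $I_u$ are disjoint, so at most $dT$ of them contain some $a_\nu$. Taking expectations gives $dT\ge\log\bar u/(4\log\rho)\gtrsim\log\log n$.
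\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bounds are Theorems~\ref{thm:I} and~\ref{thm:II}. The three lower bounds follow from parts (iii), (ii) and (i) of Theorem~\ref{thm:lower}, respectively. For the last one, note that
\[
(\log n/n)^{1/3}/\varepsilon_n=(n/\log n)^{(\beta-d)/(3(2\beta+d))}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The lower bound follows from \eqref{eq:minimax} and Theorem~\ref{thm:lower}(i).

For the upper bound, let $N=n/\log n$, and let $\bar m\ge0$ be the largest integer with $2^{\bar m}\le N^{(\beta-1)/(6\beta+3)}$. For an integer $0\le m\le\bar m$, let $L$ be the smallest integer with $2^L\ge(k+1)N^{1/3}4^{-m}$, and put $J:=L+3m$. Since $N^{1/3}4^{-m}\ge1/h_n$, condition \eqref{eq:margin} holds. Also $J\lesssim\log n$. By Propositions~\ref{prop:bias} and~\ref{prop:var}, Construction II satisfies
\[
\cR(\fD)\lesssim2^{-\beta L}+2^{-L-3m}+\sqrt{2^L/N}+2^{L+m}/N\lesssim\varepsilon_n+N^{-1/3}2^{-m}.
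\]
By Proposition~\ref{prop:size}, its size is at most $C2^m$, and it is one if $m=0$.

Take the largest $m\le\bar m$ with $C2^m\le T$, or $m=0$ if there is none, and add histograms of weight zero to reach size $T$. Then either $2^m\gtrsim T$, or $m=\bar m$ and $N^{-1/3}2^{-m}\asymp\varepsilon_n$. In both cases the risk is $O(\varepsilon_n+N^{-1/3}/T)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The number of histograms that a weighted ensemble needs for the minimax rate depends on how the smoothness compares with the dimension. It is doubly logarithmic for $1<\beta<d$, polylogarithmic for $\beta=d\ge2$, and polynomial with exponent $(\beta-d)/(6\beta+3d)$ for $\beta>d$. Axis-parallel grids attain these orders. Rotations and randomization can save at most a constant factor when $\beta<d$ or $d=1$, and at most a power of $\log n$ otherwise. The exact logarithmic factor for $\beta\ge d\ge2$ remains open.

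\begin{thebibliography}{99}\small

\bibitem[Arlot and Genuer(2014)]{AG14}
S.~Arlot and R.~Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

\bibitem[Bungartz and Griebel(2004)]{BG04}
H.-J.~Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numerica}, 13, 2004.

\bibitem[Cattaneo et al.(2025)]{CKU25}
M.~D.~Cattaneo, J.~M.~Klusowski and W.~G.~Underwood. Inference with Mondrian random forests. arXiv:2310.09702, version of April 2025.

\bibitem[Cui et al.(2021)]{CHWL21}
J.~Cui, H.~Hang, Y.~Wang and Z.~Lin. GBHT: Gradient boosting histogram transform for density estimation. arXiv:2106.05738, 2021.

\bibitem[Davydov et al.(2019)]{DKS19}
O.~Davydov, O.~Kozynenko and D.~Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005, 2019.

\bibitem[Giles(2008)]{Giles08}
M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

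\bibitem[Griebel and Knapek(2000)]{GK00}
M.~Griebel and S.~Knapek. Optimized tensor-product approximation spaces. \emph{Constructive Approximation}, 16, 2000.

\bibitem[Griebel et al.(1992)]{GSZ92}
M.~Griebel, M.~Schneider and C.~Zenger. A combination technique for the solution of sparse grid problems. In \emph{Iterative Methods in Linear Algebra}. North-Holland, 1992.

\bibitem[Hang(2019)]{Hang19}
H.~Hang. Histogram transform ensembles for density estimation. arXiv:1911.11581, 2019.

\bibitem[Khas'minskii(1978)]{Kh78}
R.~Z.~Khas'minskii. A lower bound on the risks of non-parametric estimates of densities in the uniform metric. \emph{Theory of Probability and Its Applications}, 23, 1978.

\bibitem[Liu and Wong(2014)]{LW14}
L.~Liu and W.~H.~Wong. Multivariate density estimation via adaptive partitioning (I): Sieve MLE. arXiv:1401.2597, 2014.

\bibitem[L\'opez-Rubio(2014)]{LR14}
E.~L\'opez-Rubio. A histogram transform for probability density function estimation. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36, 2014.

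\bibitem[Mahler(2026)]{Mahler26}
N.~Mahler. Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316, 2026.

\bibitem[Mourtada et al.(2020)]{MGS20}
J.~Mourtada, S.~Ga\"iffas and E.~Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Peherstorfer et al.(2014)]{PPB14}
B.~Peherstorfer, D.~Pfl\"uger and H.-J.~Bungartz. Density estimation with adaptive sparse grids for large data sets. In \emph{SIAM International Conference on Data Mining}, 2014.

\bibitem[Ricketson and Cerfon(2018)]{RC18}
L.~F.~Ricketson and A.~J.~Cerfon. Sparse grid particle-in-cell scheme for noise reduction in beam simulations. In \emph{Proceedings of ICAP}, 2018.

\bibitem[Schucany and Sommers(1977)]{SS77}
W.~R.~Schucany and J.~P.~Sommers. Improvement of kernel type density estimators. \emph{Journal of the American Statistical Association}, 72, 1977.

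\bibitem[Scott(1985)]{Scott85}
D.~W.~Scott. Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. \emph{Annals of Statistics}, 13, 1985.

\bibitem[Stone(1983)]{Stone83}
C.~J.~Stone. Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives. In \emph{Recent Advances in Statistics}. Academic Press, 1983.

\bibitem[Tsybakov(2009)]{Tsybakov09}
A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
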